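# Introspection and Undecidability in Hypergraph Semantics for Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed hypergraphs provide a semantics for introspective belief, and it has been proposed to reach weaker doxastic logics by changing the accessibility relation. We establish a limit to this approach. We consider all rules that relate two hyperedges through an agent's local state according to their tails and their common vertices, interpreted on simple, uniform and tail-complete models. For three or more agents, we give a rule that validates consistency and positive introspection, but whose pure doxastic logic is undecidable. Its validities on finite models are not recursively enumerable. For the language with knowledge and belief, we classify the fifteen systems of the modal cube. With three or more agents, all rules validating a system have decidable logics if and only if the system contains both introspection axioms. With two agents, every rule has a decidable logic and the finite model property.

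**Keywords:** Doxastic logic, directed hypergraphs, introspection, undecidability, finite model property, tilings.

## 1 Introduction

In simplicial models [10] and hypergraph models [9], a global state is assembled from local states, and two global states look alike to an agent when they contain the same local state of hers. Knowledge can therefore be read off the way in which global states overlap. Belief requires more, since an agent may rule out the actual state (see, e.g., [4]).

Van Ditmarsch, Gomes, Lehnherr, Müller and Studer [7] supply the missing structure by splitting each hyperedge $E$ into a tail $T(E)$ and a head $H(E)$. Writing $U(E)$ for its vertices and $\chi$ for the assignment of agents to vertices, they put
$$E\vartriangleright_a F \;:\Leftrightarrow\; a\in\chi(U(E)\cap T(F)).\tag{1}$$
They prove completeness for local versions of $\mathsf{K45}$ and $\mathsf{KD45}$ and for an extension with knowledge. In their conclusion, they propose to study other relations on directed hyperedges, with a view to logics without negative introspection.

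We examine all relations that, like (1), preserve the agent's local state and inspect only the two hyperedges being compared. We call their definitions *rules*, and we interpret them on the simple, uniform and tail-complete models of [7]. Every rule validating both introspection axioms turns out to have a decidable logic and the finite model property. With three or more agents, this fails once negative introspection is given up: a serial and transitive subrelation of (1) has an undecidable logic, even without knowledge operators. No effective proof system is sound and complete for its finite models.

A small example shows the mechanism. Take three agents $a,b,c$ and replace (1) by the condition $\{a\}=\chi(U(E)\cap T(F))$. Suppose that $a$ believes $\neg\varphi$ at $E$, while $\varphi$ holds at a hyperedge $F$ with empty head and the same $a$-vertex. Then $E$ and $F$ must share a second vertex. If their $c$-vertices disagree on a local variable, their $b$-vertices are identical. A belief can thus impose an equation between the local states of another agent. We use such equations to build a grid. In the presence of knowledge, even this small change to (1) leads to undecidability.

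The closest earlier results concern more expressive languages. Kieroński and Otto [14] show that two-variable first-order logic is decidable with two equivalence relations and undecidable with three, even in its guarded fragment. Fiuk [8] obtains undecidability with two equivalences in the equality-free three-variable guarded fragment. The logic of functional dependence [2] is decidable, but Grädel and Pützstück [12] show that adding equality makes it undecidable. All these languages can quantify over the whole model. Our pure doxastic reduction has only one serial and transitive modality per agent, atoms attached to single vertices, and modal depth six. We borrow two ideas: Grädel's use of functionality and ternary relations to close the squares of a grid [11], and the spy point of Blackburn and Seligman [5].

Section 2 fixes notation. Section 3 introduces rules and a condition on them, which Section 4 shows to be sufficient for undecidability. Section 5 treats the decidable cases and derives the classification, and Section 6 lists some remaining questions.

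## 2 Preliminaries

Let $\mathcal A$ be a set of $n\ge2$ agents, ranged over by $x,y$. The agents have pairwise disjoint, countably infinite sets $\mathsf{Var}_x$ of local variables. The language $\mathcal L_B^K$ is built from these variables using $\neg$, $\wedge$, $B_x$ and $K_x$. Its fragment without knowledge operators is $\mathcal L_B$. We abbreviate $\neg B_x\neg$ by $\hat B_x$ and $\neg K_x\neg$ by $\hat K_x$.

**Definition 1 (Model [7]).** A *hypergraph* consists of a non-empty set of vertices, a coloring $\chi$ of the vertices by agents, and a set of *edges*. An edge $E$ is a pair of disjoint vertex sets $T(E),H(E)$ whose union $U(E)$ contains exactly one vertex of each color (*uniformity*). Distinct edges have distinct sets $U(E)$ (*simplicity*). The hypergraph is *tail-complete* if each vertex lies in some tail. A *model* is a tail-complete hypergraph with a valuation assigning a subset of $\mathsf{Var}_{\chi(v)}$ to each vertex $v$.

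These models form the class $\mathcal H_n^{\mathit{sut}}$ of [7]. An edge with empty head is called *headless*.

**Fact 1 (Tail Completion).** Every hypergraph becomes tail-complete if, for each vertex lying in no tail, we add a headless edge consisting of that vertex and $n-1$ fresh vertices. This preserves finiteness.

The vertices added in this way always receive the empty valuation. We also need two published results.

A *domino system* is a triple $\Theta=(\Delta,\Gamma_1,\Gamma_2)$, where $\Delta$ is a finite set of tiles and $\Gamma_1,\Gamma_2\subseteq\Delta^2$. Put $e_1=(1,0)$ and $e_2=(0,1)$. The system *tiles* $\mathbb N^2$, or a torus $\mathbb Z_m^2$, if there is a map $\tau$ from that set to $\Delta$ with $(\tau(p),\tau(p+e_k))\in\Gamma_k$ for all $p$ and $k=1,2$.

**Fact 2 (Gurevich and Koryakov [13]; see [6, Sect. 3.1]).** No decidable set of domino systems contains all systems that tile some torus and contains only systems that tile $\mathbb N^2$.

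The *guarded fragment* of relational first-order logic restricts quantification to $\exists\bar u(\gamma\wedge\psi)$ and $\forall\bar u(\gamma\to\psi)$, where the atom $\gamma$ contains all free variables of $\psi$.

**Fact 3 ([1, 11]).** Satisfiability of guarded sentences is decidable, and every satisfiable guarded sentence has a finite model.

## 3 Accessibility Rules on Directed Hypergraphs

For edges $E,F$, let $S(E,F):=\chi(U(E)\cap U(F))$. The *pattern* of $(E,F)$ is
$$\big(\chi(T(E)),\,S(E,F),\,\chi(T(F))\big).$$
It describes the pair up to color-preserving isomorphism. The possible patterns are the triples $(P,S,Q)$ of subsets of $\mathcal A$ such that $P=Q$ whenever $S=\mathcal A$.

**Definition 2 (Rule).** A *rule* $\rho$ assigns to each agent $x$ a set $\rho_x$ of patterns $(P,S,Q)$ with $x\in S$. We write $E\blacktriangleright_xF$ if the pattern of $(E,F)$ belongs to $\rho_x$. When $x$ is understood, we say that $E$ *sees* $F$.

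**Definition 3 (Satisfaction).** A variable is true at $E$ if it is assigned to a vertex of $E$. The connectives are classical. The formula $B_x\varphi$ is true at $E$ if $\varphi$ is true at all $F$ with $E\blacktriangleright_xF$, and $K_x\varphi$ is true at $E$ if $\varphi$ is true at all $F$ with $x\in S(E,F)$.

The requirement $x\in S$ makes $K_x\varphi\to B_x\varphi$ and the locality axiom of [7] valid under every rule.

Let $\mathrm{Log}(\rho)$ be the set of $\mathcal L_B^K$-formulas true at all edges of all models, and let $\mathrm{Log}^{\mathrm{fin}}(\rho)$ be the corresponding set for finite models. The rule has the *finite model property* if these sets coincide. The first set is recursively enumerable, because the models and the truth conditions are first-order definable. The second has a recursively enumerable complement, because one can search for finite countermodels.

We consider the five schemes that generate the modal cube.

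| Name | Scheme | Property of $\blacktriangleright_x$ |
|---|---|---|
| $\mathsf D$ | $\neg B_x(\varphi\wedge\neg\varphi)$ | serial |
| $\mathsf T$ | $B_x\varphi\to\varphi$ | reflexive |
| $\mathsf B$ | $\varphi\to B_x\hat B_x\varphi$ | symmetric |
| $\mathsf 4$ | $B_x\varphi\to B_xB_x\varphi$ | transitive |
| $\mathsf 5$ | $\neg B_x\varphi\to B_x\neg B_x\varphi$ | Euclidean |

For a set $\Lambda$ of these schemes, a *$\Lambda$-rule* is a rule validating all their instances for all agents.

**Proposition 1.** *A rule is a $\Lambda$-rule if and only if its relations have the corresponding properties in every model.*

*Proof.* The usual correspondence arguments [3] apply. To refute a scheme when its property fails, they need at most a formula that is true at exactly one prescribed edge $E$, or the negation of such a formula. Choose one variable per agent, make it true only at that agent's vertex in $E$, and take the conjunction. By simplicity, it defines $E$. ∎

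We now give five rules. In the table, $v$ is the $x$-vertex of $E$, and $v\in U(F)$ is required in every row. We write $E\leadsto_xF$ if $H(E)\ne\emptyset$, $H(F)=\emptyset$ and $S(E,F)=\{x\}$.

| Rule | Condition for $E\blacktriangleright_xF$ |
|---|---|
| $\rho^{\mathsf{D4}}$ | $v\in T(F)$ and ($v\in H(E)$ or $E=F$ or $E\leadsto_xF$) |
| $\rho^{\mathsf{T4}}$ | $v\in H(E)$ or $E=F$ or $E\leadsto_xF$ |
| $\rho^{\mathsf{D5}}$ | $v\in T(F)$, or else $T(F)=\emptyset$ and ($v\in T(E)$ or $T(E)=\emptyset$ or $S(E,F)=\{x\}$) |
| $\rho^{\mathsf{TB}}$ | $E=F$ or $S(E,F)=\{x\}$ |
| $\rho^{=}$ | $\chi(U(E)\cap T(F))=\{x\}$ |

All five treat the agents symmetrically. Our main example is $\rho^{\mathsf{D4}}$. It is contained in (1) and agrees with (1) whenever $v\in H(E)$. It also keeps the intended meaning of tails, since $E$ sees itself exactly when $v\in T(E)$.

**Proposition 2.** *Each of the first four rules validates $\mathsf D$ and the schemes in its name.*

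*Proof.* Reflexivity of $\rho^{\mathsf{T4}}$ and $\rho^{\mathsf{TB}}$, and symmetry of the latter, are immediate. Under $\rho^{\mathsf{D4}}$ and $\rho^{\mathsf{D5}}$, an edge with $v$ in its tail sees itself, and an edge with $v$ in its head sees every edge with $v$ in its tail. Tail-completeness therefore gives seriality.

Under $\rho^{\mathsf{D4}}$ and $\rho^{\mathsf{T4}}$, a headless edge sees only itself. Suppose $E\blacktriangleright_xF\blacktriangleright_xG$. If $v\in H(E)$ or $E=F$, then $E\blacktriangleright_xG$. Otherwise $F$ is headless, so $G=F$. This proves transitivity.

Under $\rho^{\mathsf{D5}}$, every successor of $E$ contains $v$ and has either $v$ in its tail or an empty tail. Any two such edges see each other, so the relation is Euclidean. ∎

The following definitions isolate what our reduction needs.

**Definition 4 (Exposure and Crossings).** An edge $F$ is *exposed* at its $y$-vertex $w$ if $E\blacktriangleright_yF$ holds for every edge $E$ that satisfies $U(E)\cap U(F)=\{w\}$ and has a $\blacktriangleright_y$-successor other than itself.

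A *crossing* at an $x$-vertex $v$ is a quadruple $(E,E',F,F')$ of distinct edges containing $v$ such that, for agent $x$, the edge $E$ sees $F$ but not $F'$, while $E'$ sees $F'$ but not $F$.

**Definition 5 (Pinning Rule).** Let $n\ge3$. A rule $\rho$ is *pinning* if it satisfies two conditions.

- **(C1)** There are sets $Q\subseteq\mathcal A$ and $P_x\subseteq\mathcal A$, for $x\in\mathcal A$, such that $(P_x,\{x\},Q)\in\rho_x$ and $(P_x,\{x,y\},Q)\notin\rho_x$ for all $x\neq y$.
- **(C2)** For every crossing $(E,E',F,F')$ at a vertex $v$ of a model, $F$ is exposed at $v$ and at a second vertex that it shares with $E'$.

**Proposition 3.** *For $n\ge3$, all five rules are pinning.*

*Proof.* For (C1), take $P_x=\mathcal A\setminus\{x\}$ and $Q=\emptyset$ in the case of $\rho^{\mathsf{D5}}$. In the other cases, take $P_x=\{x\}$ and $Q=\mathcal A$.

For (C2), consider a crossing at $v$. Under the first four rules, $F$ is exposed at all its vertices:

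- Under $\rho^{\mathsf{D4}}$ and $\rho^{\mathsf{T4}}$, we have $v\in T(E)$, since otherwise $E$ would see everything that $E'$ sees. As $E\ne F$, the edge $F$ is headless. An edge with a successor other than itself is not headless, so the clause for $\leadsto$ gives exposure.
- Under $\rho^{\mathsf{D5}}$, we have $v\notin T(F)$ because $E'$ does not see $F$. As $E$ sees $F$, we get $T(F)=\emptyset$, which gives exposure.
- Under $\rho^{\mathsf{TB}}$, every edge is exposed at all its vertices.

Since $E'$ sees $F'\ne E'$ but does not see $F$, exposure at $v$ forces $E'$ and $F$ to share a second vertex.

Under $\rho^=$, every edge is exposed at its tail vertices. We have $v\in T(F)$ because $E$ sees $F$. Since $E'$ does not see $F$, the set $U(E')\cap T(F)$ contains a second vertex. ∎

## 4 Undecidability

Fix $n\ge3$, a pinning rule $\rho$, distinct agents $a,b,c$ and a domino system $\Theta$. Grid points will be vertices of colors $b$ and $c$. Each square is divided into four triangles by a central vertex of color $a$. Auxiliary edges force triangles to meet in the intended vertices, and a single further $a$-vertex keeps the grid within bounded modal distance.

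**Definition 6 (Nodes, Faces and Probes).** For a positive multiple $m$ of $4$, the set $N_m$ consists of the following colored *nodes*:

- the *points* $p\in\mathbb Z_m^2$, of color $b$ if their coordinate sum is even and of color $c$ otherwise;
- for each point $p$, a *twin* $p'$ with the other color from $\{b,c\}$;
- for each point $p$, a *cell* of color $a$ with *corners* $p$, $p+e_1$, $p+e_2$ and $p+e_1+e_2$;
- the *spy* $\sigma$, of color $a$.

Two points are *adjacent* if they differ by $\pm e_1$ or $\pm e_2$. The *faces* are:

- the sets $\{p,q,\kappa\}$, where $p,q$ are adjacent corners of a cell $\kappa$;
- the sets $\{p,q,\sigma\}$, where $p,q$ are adjacent;
- the sets $\{p,p'\}$ and all singletons.

Each node other than $\sigma$ *owns* certain sets, called its *probes*:

- a point $p$ owns $\{p,q\}$ for each adjacent $q$, the set $\{p,\kappa\}$ for each cell $\kappa$ with corner $p$, and the *link* $\pi_p:=\{p,p',\sigma\}$;
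- a cell $\kappa$ owns $\{\kappa,p\}$ for each of its corners $p$;
- a twin $p'$ owns $\{p',p\}$.

The origin $o=(0,0)$ also owns the *entry* $\{o,\sigma\}$, which is not counted as a probe.

**Lemma 1.** *Let $\nu$ be a point or a cell.*

1. *The node $\nu$ has at least four probes, and any two of them meet only in $\nu$. Their union is the union of the faces containing $\nu$.*
2. *For distinct probes $\pi,\tilde\pi$ of $\nu$, some face $t$ satisfies $|t\cap\pi|=2$ and $t\cap\tilde\pi=\{\nu\}$.*

*Proof.* Part 1 is read off the definition. For part 2, take $t=\{\nu,\nu'\}$ if $\pi$ is a link. Otherwise $\pi=\{\nu,\mu\}$ lies in two faces $\{\nu,\mu,\xi\}$ with $\xi$ a point or a cell. The probe $\tilde\pi$ omits $\mu$ and contains at most one point or cell besides $\nu$, so one of these two faces works. ∎

The *labels* are the nodes of $N_4$ together with two blanks $\circ_x$ and $*_x$ of each color $x$. We reserve a local variable of the appropriate agent for each label. A vertex *carries* a label if that label's variable is the only label variable assigned to it. Tiles are encoded in the same way by further variables of $b$ and $c$, and $d_x$ expresses that the $x$-vertex carries the tile $d$.

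Let $t\subseteq N_4$ have at most one member of each color. The Boolean formula $t^\circ$ says that, for every $x$, the $x$-vertex carries the member of $t$ of color $x$ if there is one, and carries $\circ_x$ otherwise. The formula $t^*$ is defined likewise with $*_x$. Since no link is a face and the two kinds of blanks differ, we have:

> $(\dagger)$ If $\pi$ is a probe or the entry and $t$ is a face, then $|\pi\cap t|\le2$. An edge satisfying $\pi^*$ and an edge satisfying $t^\circ$ can share only vertices with labels in $\pi\cap t$. In particular, they are distinct.

Let $\nu\in N_4$ have color $x$ and own $\pi$. With $t$ ranging over the faces of $N_4$ that contain $\nu$, put
$$\mathsf{probe}(\nu,\pi):=\pi^*\wedge\bigwedge_{t\cap\pi=\{\nu\}}\hat B_x\,t^\circ\wedge\bigwedge_{|t\cap\pi|=2}B_x\neg t^\circ .$$
For a point or cell $\nu$, put
$$\mathsf{star}(\nu):=\bigwedge_{\pi\text{ a probe of }\nu}\hat K_x\,\mathsf{probe}(\nu,\pi).$$

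In the next formulas, $p$ is a point of $N_4$, and $x$ and $y$ are the colors of $p$ and $p'$. The index $\mu$ ranges over the points adjacent to $p$ and the cells with corner $p$.
$$\begin{aligned}
\mathsf{near}(p)&:=\bigwedge_\mu\hat K_x\big(\mathsf{probe}(p,\{p,\mu\})\wedge\mathsf{star}(\mu)\big),\\
\mathsf{tile}(p)&:=\bigvee_{d\in\Delta}\Big(d_x\wedge\bigwedge_{k=1,2}\hat K_x\big(\mathsf{probe}(p,\{p,p+e_k\})\wedge\bigvee_{(d,d')\in\Gamma_k}d'_y\big)\Big),\\
\mathsf{spy}&:=\bigwedge_pK_a\Big(\mathsf{probe}(p,\pi_p)\to\hat K_y\big(\mathsf{probe}(p',\{p',p\})\wedge\mathsf{near}(p)\wedge\mathsf{tile}(p)\big)\Big),\\
\Phi_\Theta&:=\mathsf{star}(o)\wedge\hat K_b\big(\mathsf{probe}(o,\{o,\sigma\})\wedge\mathsf{spy}\big).
\end{aligned}$$

We first determine what these formulas enforce in an arbitrary model.

**Lemma 2 (Pinning Lemma).** *Let $E$ satisfy $\mathsf{probe}(\nu,\pi)$ and let $F$ satisfy $t^\circ$, where $t$ is a face with $\pi\cap t=\{\nu,\mu\}$ and $\mu\ne\nu$. If $E$ and $F$ share their $\nu$-labeled vertex and $F$ is exposed there, then they also share their $\mu$-labeled vertex.*

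*Proof.* The edge $E$ sees an edge satisfying $\{\nu\}^\circ$, which differs from $E$ by $(\dagger)$. It does not see $F$. By exposure, $E$ and $F$ share a second vertex, and by $(\dagger)$ its label is $\mu$. ∎

Call a vertex $v$ *equipped* if its label $\nu$ is a point or a cell and, for each probe $\pi$ of $\nu$, some edge containing $v$ satisfies $\mathsf{probe}(\nu,\pi)$. Fix one such edge $E(v,\pi)$. For $\mu\in\pi\setminus\{\nu\}$, let $v\cdot\mu$ be its $\mu$-labeled vertex. This notation is unambiguous by Lemma 1(1).

**Lemma 3.** *Let $v$ be an equipped vertex with label $\nu$.*

1. *For each face $t\ni\nu$ with $|t|\ge2$, some edge satisfying $t^\circ$ contains $v$ and all $v\cdot\mu$ with $\mu\in t\setminus\{\nu\}$, and is exposed at each of these vertices.*
2. *If $\nu$ owns $\pi$, then every edge that contains $v$ and satisfies $\mathsf{probe}(\nu,\pi)$ contains $v\cdot\mu$ for all $\mu\in\pi\setminus\{\nu\}$.*
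3. *If $\{\nu,\mu,\xi\}$ is a three-element face and $v\cdot\mu$ is equipped, then $(v\cdot\mu)\cdot\xi=v\cdot\xi$.*

*Proof.* For part 1, Lemma 1(1) gives a probe $\pi$ of $\nu$ with $\pi\cap t=\{\nu\}$. Hence $E:=E(v,\pi)$ sees an edge $F$ satisfying $t^\circ$. We show that $F$ is as required.

Let $\mu\in t\setminus\{\nu\}$, let $\tilde\pi$ be the probe of $\nu$ containing $\mu$, and put $E':=E(v,\tilde\pi)$. Then $\tilde\pi\cap t=\{\nu,\mu\}$, so $E'$ does not see $F$. Let $\tilde t$ be the face given by Lemma 1(2) for $\pi,\tilde\pi$. Then $E'$ sees an edge $F'$ satisfying $\tilde t^\circ$, and $E$ does not see $F'$. The four edges are distinct by $(\dagger)$ and because $\pi\ne\tilde\pi$ and $t\ne\tilde t$. They therefore form a crossing at $v$. By (C2), $F$ is exposed at $v$ and at a second vertex shared with $E'$. By $(\dagger)$, that vertex is $v\cdot\mu$.

For part 2, choose a face containing $\nu$ and $\mu$, and apply Lemma 2 to the edge from part 1.

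For part 3, put $w:=v\cdot\mu$. The edge that part 1 provides for $\{\nu,\mu,\xi\}$ contains $w$ and $v\cdot\xi$ and is exposed at $w$. Apply Lemma 2 to this edge and $E(w,\pi)$, where $\pi$ is the probe of $\mu$ containing $\xi$. ∎

**Lemma 4 (From Models to Tilings).** *If $\Phi_\Theta$ is satisfiable, then $\Theta$ tiles $\mathbb N^2$.*

*Proof.* Let $v_0$ be the $b$-vertex of an edge satisfying $\Phi_\Theta$. It is equipped and has label $o$. Some edge $R$ containing $v_0$ satisfies $\mathsf{probe}(o,\{o,\sigma\})\wedge\mathsf{spy}$. By Lemma 3(2), $R$ contains $s:=v_0\cdot\sigma$. Call a vertex $v$ *good* if it is equipped, its label is a point, and $v\cdot\sigma=s$. Thus $v_0$ is good.

Let $v$ be good, with label $p$. The edge $E(v,\pi_p)$ contains $s$ and $z:=v\cdot p'$. Since $\mathsf{spy}$ holds at $R$, some edge $E$ containing $z$ satisfies
$$\mathsf{probe}(p',\{p',p\})\wedge\mathsf{near}(p)\wedge\mathsf{tile}(p).$$
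By Lemma 3(1), an edge satisfying $\{p,p'\}^\circ$ contains $v$ and $z$ and is exposed at $z$. Lemma 2, applied at $z$, shows that $E$ contains $v$.

By $\mathsf{near}(p)$ and Lemma 3(2), the vertex $v\cdot\mu$ is equipped whenever $\mu$ is a point adjacent to $p$ or a cell with corner $p$. For an adjacent point $q$, Lemma 3(3) applied to $\{p,q,\sigma\}$ gives $(v\cdot q)\cdot\sigma=s$. Hence
$$f_k(v):=v\cdot(p+e_k)\qquad(k=1,2)$$
defines two maps on the good vertices. By $\mathsf{tile}(p)$ and Lemma 3(2), each good $v$ carries a tile $\tau(v)$, and $(\tau(v),\tau(f_k(v)))\in\Gamma_k$.

It remains to show that these maps commute. Put $r:=p+e_1+e_2$, let $\kappa$ be the cell with corners $p,p+e_1,p+e_2,r$, and put $u:=v\cdot\kappa$. Let $\{k,l\}=\{1,2\}$. Lemma 3(3), applied at $v$ to $\{p,p+e_k,\kappa\}$, gives $f_k(v)\cdot\kappa=u$. Applied at $f_k(v)$ to $\{p+e_k,\kappa,r\}$, it then gives
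$$u\cdot r=f_k(v)\cdot r=f_l(f_k(v)).$$
The left-hand side does not depend on $k$. Therefore $f_1f_2=f_2f_1$, and $(i,j)\mapsto\tau(f_1^if_2^j(v_0))$ is a tiling. ∎

**Lemma 5 (From Tilings to Finite Models).** *If $\Theta$ tiles a torus, then $\Phi_\Theta$ has a finite model.*

*Proof.* By repeating the tiling, we may assume that it covers $\mathbb Z_m^2$ with $m$ divisible by $4$. Reduction modulo $4$ induces a color-preserving map $h:N_m\to N_4$. For every node $v\ne\sigma$, this map is injective on the union of the faces containing $v$. It sends these faces bijectively to the faces containing $h(v)$, and the probes of $v$ bijectively to those of $h(v)$.

Take the nodes of $N_m$ as vertices, label them by $h$, and give the points their tiles. With $P_x$ and $Q$ as in (C1), add the following edges.

- For each face, add an edge consisting of its nodes and fresh $\circ$-labeled vertices of the missing colors. Its tail has the colors in $Q$.
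- For each node $v$ and each set $\pi$ owned by $v$, add an edge $E_{v,\pi}$ consisting of $\pi$ and fresh $*$-labeled vertices of the missing colors. Its tail has the colors in $P_{\chi(v)}$.

An edge without fresh vertices comes from a three-element face or a link. These sets are pairwise distinct, so simplicity holds. Fact 1 now yields a finite model. The edges added by Fact 1 contain unlabeled vertices, so they satisfy no formula $t^\circ$ or $\pi^*$.

The edges satisfying $t^\circ$, for a face $t$ of $N_4$, are exactly those of the faces with image $t$. The edge $E_{v,\pi}$ meets the edge of a face $\tilde t\ni v$ exactly in $\pi\cap\tilde t$. By (C1), it sees that edge if and only if $\pi\cap\tilde t=\{v\}$. By the properties of $h$, it follows that $E_{v,\pi}$ satisfies $\mathsf{probe}(h(v),h(\pi))$.

Consequently, $\mathsf{star}(h(v))$ holds at every edge containing a point or cell $v$. Likewise, $\mathsf{near}(h(v))$ and $\mathsf{tile}(h(v))$ hold at every edge containing a point $v$. The only edges satisfying $\pi_p^*$ are the link edges $E_{v,\pi_v}$ with $h(v)=p$. At such an edge, the consequent in $\mathsf{spy}$ is witnessed by $E_{v',\{v',v\}}$. Thus $\mathsf{spy}$ holds at the entry edge, and $\Phi_\Theta$ holds at every edge containing $o$. ∎

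**Theorem 1 (Undecidability of Pinning Rules).** *Let $n\ge3$ and let $\rho$ be pinning. Every set $L$ with $\mathrm{Log}(\rho)\subseteq L\subseteq\mathrm{Log}^{\mathrm{fin}}(\rho)$ is undecidable. Moreover, $\mathrm{Log}^{\mathrm{fin}}(\rho)$ is not recursively enumerable, and $\rho$ lacks the finite model property.*

*Proof.* The set $\{\Theta\mid\neg\Phi_\Theta\notin L\}$ contains all systems tiling a torus by Lemma 5, and only systems tiling $\mathbb N^2$ by Lemma 4. Hence $L$ is undecidable by Fact 2. The undecidable set $\mathrm{Log}^{\mathrm{fin}}(\rho)$ has a recursively enumerable complement, so it is not recursively enumerable. It therefore differs from $\mathrm{Log}(\rho)$. ∎

For our main example, knowledge can be removed from the reduction.

**Theorem 2 (Undecidability of Pure Belief).** *Let $n\ge3$. For the serial and transitive rule $\rho^{\mathsf{D4}}$, the conclusions of Theorem 1 remain true when both logics are restricted to $\mathcal L_B$-formulas of modal depth at most six.*

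*Proof.* Obtain $\Phi'_\Theta$ from $\Phi_\Theta$ by three changes, where $p,q$ range over the points of $N_4$:

1. add the conjunct $\bigwedge_{q\ne p}B_a\neg\pi_q^*$ to the definition of $\mathsf{probe}(p,\pi_p)$;
2. add the conjunct $\bigwedge_q\hat B_a\,\mathsf{probe}(q,\pi_q)$ to $\mathsf{spy}$;
3. replace every $K_x$ by $B_x$, and hence every $\hat K_x$ by $\hat B_x$.

The result has modal depth six. It suffices to prove Lemmas 4 and 5 for it.

*From models to tilings.* Define equipped vertices using the strengthened probe formulas. Lemmas 2 and 3 are unaffected, and $\hat B_x\psi$ implies $\hat K_x\psi$. The only step of Lemma 4 needing a new argument is therefore the use of $K_a$ in $\mathsf{spy}$. We must show that $R\blacktriangleright_aE$ whenever $E$ contains $s$ and satisfies $\mathsf{probe}(p,\pi_p)$.

By the second change, for each $q$ there is an edge $E_q$ satisfying $\mathsf{probe}(q,\pi_q)$ with $R\blacktriangleright_aE_q$. In particular, $s\in T(E_q)$. No $E_q$ is headless, since each has a successor other than itself for the agent $\chi(q)$. The edges $E_q$ are pairwise distinct, so one of them differs from $R$. For agent $a$, an edge with $s$ in its tail sees only itself and headless edges. Hence $s\in H(R)$.

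If $s\in H(E)$, then $E\blacktriangleright_aE_q$ for all $q$, contrary to the first change. Thus $s\in T(E)$, and $R\blacktriangleright_aE$ follows.

*From tilings to finite models.* Use the construction of Lemma 5 with $P_x=\{x\}$ and $Q=\mathcal A$, but put $\sigma$ into the tail of each link edge. A link edge still has its owner in the tail and the twin in the head. For the owner's agent, it therefore sees the same face edges as before. For agent $a$, it sees only itself and headless edges, so the conjunct from the first change holds. The entry edge has $\sigma$ in its head and sees all link edges, as the second change requires.

Evaluate $\Phi'_\Theta$ at $E_{o',\{o',o\}}$, using the same witnesses as in Lemma 5. Each former $\hat K_x$ is evaluated at an edge $E_{v,\pi}$ whose $x$-vertex $w$ is a node other than $v$ and $\sigma$. Thus $w$ lies in the head. The witness is an edge owned by $w$, which has $w$ in its tail. It is therefore also a witness for $\hat B_x$. ∎

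## 5 Decidability and Classification

The reduction depends on the possibility that an additional common vertex destroys accessibility. We now show that the two introspection axioms together exclude this.

**Definition 7 (Monotonicity).** A rule $\rho$ is *monotone* if $(P,S,Q)\in\rho_x$ implies $(P,S',Q)\in\rho_x$ for every pattern $(P,S',Q)$ with $S\subseteq S'$.

**Lemma 6.** *Every $\{\mathsf4,\mathsf5\}$-rule is monotone.*

*Proof.* Let $(P,S,Q)\in\rho_x$ and let $(P,S',Q)$ be a pattern with $S\subsetneq S'$. Take edges $E,E'$ realizing the latter pattern, with $E=E'$ if $S'=\mathcal A$. Add edges $F$ and $F'$, each consisting of the vertices of $E$ with colors in $S$ and its own fresh vertices of the remaining colors. Give $F$ the tail colors $Q$ and $F'$ the tail colors $P$. Since $S\ne\mathcal A$, simplicity holds, and Fact 1 yields a model.

The pairs $(E,F)$, $(F',F)$ and $(F',E')$ all have the pattern $(P,S,Q)$. By Proposition 1, the relation $\blacktriangleright_x$ is Euclidean and transitive. The first property gives $F\blacktriangleright_xE'$, and the second then gives $E\blacktriangleright_xE'$. Hence $(P,S',Q)\in\rho_x$. ∎

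**Lemma 7.** *Every monotone rule has a decidable logic and the finite model property.*

*Proof.* We adapt the guarded translation of generalized assignment semantics [1]. Take first-order variables $\bar u=(u_x)_{x\in\mathcal A}$, an $n$-ary predicate $X_P$ for each $P\subseteq\mathcal A$, and a unary predicate for each local variable. Let $\alpha$ be the conjunction of the following sentences, for all $P$, all $P'\ne P$ and all $x$:
$$\forall\bar u\,\big(X_P(\bar u)\to\neg X_{P'}(\bar u)\big),\qquad
\forall\bar u\,\Big(X_P(\bar u)\to\bigvee_{Q\ni x}\exists(u_y)_{y\ne x}\,X_Q(\bar u)\Big).$$

A model gives a structure satisfying $\alpha$, in which $X_P$ lists the edges with tail colors $P$. Conversely, consider a structure satisfying $\alpha$ in which some $X_P$ is non-empty. Turn each tuple $(g_x)_x\in X_P$ into an edge with vertices $(x,g_x)$ and tail colors $P$, and read the valuation off the unary predicates. The two kinds of conjuncts ensure simplicity and tail-completeness. Both conversions preserve finiteness.

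Treat the diamonds as primitive and define $\varphi^P(\bar u)$ recursively. A local variable of $x$ becomes its predicate applied to $u_x$, the connectives are preserved, and
$$\begin{aligned}
(\hat B_x\psi)^P&:=\bigvee_{S,Q\,:\,(P,S,Q)\in\rho_x}\exists(u_y)_{y\notin S}\,\big(X_Q(\bar u)\wedge\psi^Q\big),\\
(\hat K_x\psi)^P&:=\bigvee_Q\exists(u_y)_{y\ne x}\,\big(X_Q(\bar u)\wedge\psi^Q\big).
\end{aligned}$$
A witness for a disjunct in the first line forms a pattern $(P,S',Q)$ with the current edge, where $S'\supseteq S$. By monotonicity, it is accessible. Conversely, every accessible edge satisfying $\psi$ witnesses the disjunct for its own pattern. By induction, $\varphi^P$ thus expresses the truth of $\varphi$ at edges with tail colors $P$.

Hence $\varphi$ has a (finite) model exactly when the guarded sentence
$$\alpha\wedge\bigvee_P\exists\bar u\,\big(X_P(\bar u)\wedge\varphi^P\big)$$
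has a (finite) model. Fact 3 completes the proof. ∎

For two agents, monotonicity is not needed.

**Proposition 4.** *If $n=2$, every rule has a decidable logic and the finite model property.*

The proof is given in Appendix A. The decidability part also follows from [14], although the logic considered there lacks the finite model property. We can now assemble the classification.

**Theorem 3 (Classification).** *Let $n\ge2$ and $\Lambda\subseteq\{\mathsf D,\mathsf T,\mathsf B,\mathsf4,\mathsf5\}$. For the language $\mathcal L_B^K$, the following are equivalent:*

1. *$n=2$, or the normal modal logic generated by $\Lambda$ contains $\mathsf4$ and $\mathsf5$;*
2. *$\mathrm{Log}(\rho)$ is decidable for every $\Lambda$-rule $\rho$;*
3. *every $\Lambda$-rule has the finite model property;*
4. *$\mathrm{Log}^{\mathrm{fin}}(\rho)$ is recursively enumerable for every $\Lambda$-rule $\rho$.*

*Proof.* If $\Lambda$ derives $\mathsf4$ and $\mathsf5$, every $\Lambda$-rule is a $\{\mathsf4,\mathsf5\}$-rule. Hence statement 1 implies the others by Lemmas 6 and 7 and Proposition 4.

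Suppose that statement 1 fails, so $n\ge3$. Each of the pairs $\{\mathsf4,\mathsf5\}$, $\{\mathsf T,\mathsf5\}$, $\{\mathsf B,\mathsf5\}$ and $\{\mathsf B,\mathsf4\}$ derives both introspection axioms, so none is contained in $\Lambda$. Therefore $\Lambda$ is a subset of $\{\mathsf D,\mathsf5\}$, of $\{\mathsf D,\mathsf T,\mathsf4\}$ or of $\{\mathsf D,\mathsf T,\mathsf B\}$. By Proposition 2, one of $\rho^{\mathsf{D5}}$, $\rho^{\mathsf{T4}}$ and $\rho^{\mathsf{TB}}$ is a $\Lambda$-rule. By Proposition 3 and Theorem 1, it refutes statements 2–4. ∎

## 6 Conclusion

For three or more agents and the language with knowledge, $\mathsf{K45}$ is the weakest system of the modal cube whose validity guarantees that a rule has a decidable logic. Consistency and positive introspection give no such guarantee, even for belief alone. Individual rules without negative introspection can still be well behaved, and Lemma 7 provides a way to find them. For example, the condition "$x\in S(E,F)$ and $T(E)\subseteq T(F)$" is reflexive, transitive and monotone, but not Euclidean.

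We have not determined whether the undecidable logics $\mathrm{Log}(\rho)$, which are recursively enumerable, can be axiomatized by finitely many schemes. Nor have we settled whether a Euclidean rule can have an undecidable logic in the absence of knowledge operators.

## A Proof of Proposition 4

For $n=2$, a model is a bipartite graph without parallel edges, with a tail specified on each edge. Let $\varphi$ have modal depth $k$ and be true at $E_0$. We may make all variables not occurring in $\varphi$ false. In the intermediate steps, we also apply Definition 3 to hypergraphs that are not tail-complete.

*Unraveling.* Pass to the universal covering tree of the component of $E_0$, lifting colors, valuations and tails. The covering map is a bijection on the edges at each vertex. In both graphs, distinct edges at a vertex share only that vertex. Patterns of edges at a common vertex are therefore preserved, and so are truth and tail-completeness. We may thus assume that the model is a tree.

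Give $E_0$ level $0$, and give every other edge its distance from $E_0$ in the line graph as its level. Each vertex has a unique incident edge of least level, its *parent edge*. Each of its other edges starts a *branch*, consisting of that edge and everything beyond it. Delete all edges of level greater than $k$ and all vertices that become isolated. This preserves the truth of $\varphi$ at $E_0$.

*Pruning.* For $i=k,\dots,1$, consider the branches starting with an edge of level $i$. At each vertex, keep two branches of each isomorphism type, or one if only one exists, and delete the rest. Isomorphisms must respect the root, colors, valuations and tails. Inductively, there are finitely many types at each stage, so the final tree is finite.

Each stage preserves truth at the remaining edges, by induction on formulas. For the modal step, suppose that a remaining edge $E$ shares a vertex $v$ with a deleted edge $F$. Then $F$ starts a branch at $v$, and some remaining edge $F'\ne E$ starts an isomorphic branch at $v$. The pairs $(E,F)$ and $(E,F')$ have the same pattern. Before the deletion, $F$ and $F'$ satisfy the same formulas, because an automorphism exchanges them. Hence $F'$ can replace $F$ as a witness for either kind of diamond.

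*Completion.* A remaining vertex whose parent edge has level less than $k$ retains that edge and a branch of every type it had, so it still lies in a tail. Fact 1 therefore adds only edges of level $k+1$, and we obtain a finite model of $\varphi$.

Thus $\mathrm{Log}(\rho)=\mathrm{Log}^{\mathrm{fin}}(\rho)$. This set and its complement are recursively enumerable, so it is decidable. ∎
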